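# Stationarity and Regularity of Sparse Infinite Collections of Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** This article determines when uniform regularity of a sparse infinite collection of closed sets can be tested on subcollections of bounded size, and when it is determined by limiting normals. The sets lie in $\ell_\infty$ and may be nonconvex. Each depends on boundedly many finite dimensional blocks of variables, while a block may enter infinitely many sets. Consider a class of dependence patterns closed under edge deletion and disjoint unions. We prove that each of the following, required in all block dimensions, is equivalent to a combinatorial sampling property of the class: a Helly-type estimate for the regularity constant, the existence of a universal gauge, and the existence of any regularity criterion in terms of limiting configurations of normals. Patterns excluding a fixed minor have this property, whatever their degrees. For graphs of bounded degree it is Yu's property A. If the property holds and each block enters boundedly many sets, approximate stationarity is equivalent to the existence of a connected system of limiting normals which cancels exactly and satisfies a Følner condition. The sampling property also yields an intersection rule for finitely supported Fréchet normals with an a priori bound on the number of sets.

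**Keywords** normal cone · stationarity · regularity · extremal principle · Helly theorem · treedepth · property A

**Mathematics Subject Classification** 49J52 · 49J53 · 90C34 · 52A35 · 05C83

## 1 Introduction

If finitely many closed sets in an Asplund space can be pulled apart by small translations, then they have normals which almost cancel. This is the *Extremal principle* [2]. Its extended form [3] is an equivalence, and gives a dual criterion of *uniform regularity* (transversality). In finite dimensions the criterion is exact: uniform regularity fails if and only if some limiting normals, not all zero, add up to zero.

Kruger and López [1] carried the equivalence over to infinite collections by means of finite subcollections. Their theory raises two questions.

First, the number of sets used to detect stationarity with accuracy $\alpha$ is restricted by a *gauge* $\Phi(\alpha)$. One wants it as small as possible [1, Remark 4.6], and the rated extremal principle of Mordukhovich and Phan [4] works with $\Phi(\alpha)=o(1/\alpha)$. In both articles the growth restriction is a hypothesis. When can a gauge be given in advance?

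Second, the exact criterion is lost in infinite dimensions [1, Remark 3.3]. Assuming sequential normal compactness gives exact conditions, but they are not equivalent to the original ones. When is the regularity of an infinite collection determined by its limiting normals?

This article answers both questions for *sparse* collections in $\ell_\infty$, in which every set restricts boundedly many finite dimensional blocks of variables. Such collections arise in semi-infinite programming, infinite horizon control, and problems on scenario trees and networks. The supports of the sets form a hypergraph, the *pattern*. Its degrees are not assumed bounded, or even finite.

For a class of patterns closed under edge deletion and disjoint unions, with all block dimensions allowed, the two questions have the same answer (Theorem 4.1). It is the *sampling property* of Definition 3.1.

- If the property holds, subcollections of a size independent of the collection determine the regularity constant of the whole collection up to any prescribed error. The finite dimensional formula for this constant also extends.
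- If it fails, there is no universal gauge. Moreover, a uniformly regular collection and an approximately stationary one can have identical limiting configurations of normals, so no criterion based on these configurations can exist.

All patterns excluding a fixed minor have the sampling property (Corollary 3.2.1). A gauge of order $o(1/\alpha)$ is universal only for patterns of bounded treedepth, and then a constant gauge suffices (Theorem 4.2). When the property holds and each block enters boundedly many sets, we obtain an exact extremal principle which is both necessary and sufficient (Theorem 4.4). It covers patterns of exponential growth, where the multipliers may have to be unbounded.

Several lines of earlier work are related. Fuzzy rules for arbitrary suprema and intersections in Asplund spaces are given in [5, 6]; in infinite dimensions they do not bound the number of summands. Dimension-free Helly theorems for convex sets go back to [7]. Ivanov [8] has shown that they hold in a Banach space exactly when its dual has nontrivial type. This excludes $\ell_\infty$, and Theorem 4.1 identifies the patterns for which such a theorem is restored. Sufficient conditions for regularity, uniform in the size of the graph, are given for smooth graph-structured programs in [9].

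The closest precedent is the theory of limit operators. Following Lindner and Seidel [10], Špakula and Willett [11] proved that limit operators detect the Fredholm property of band-dominated operators on a space of bounded geometry precisely when the space has property A. The idea of localizing by partitions of unity, and the role of property A, come from there and from [12, 13]. That theory is linear and needs bounded degrees. To dispense with the degree bound, we combine Carathéodory's theorem with the fractional fragility of Dvořák [14, 15], which has been applied to constraint satisfaction in [17].

The article is organized as follows. Section 2 fixes the setting and recalls the primal-dual relations from [1]. Section 3 shows how a finite family of normals can be split into small families. Section 4 contains the main theorems. Section 5 treats normals to infinite intersections.

## 2 Preliminaries

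Let $V$ be a set of *blocks*, $n\in\mathbb N$, and $X:=\ell_\infty(V;\mathbb R^n)$, normed by the supremum of the absolute values of all coordinates. We write $\mathbb B$ for the closed unit ball, $B_\delta(x)$ for closed balls, and $N^F$ for the Fréchet normal cone. Finitely supported functions $y:V\to\mathbb R^n$ are regarded as elements of $X^*$. These functions, their values, and the weightings introduced below carry the $\ell_1$ norm. Unit coordinate vectors are denoted by $\mathbf 1_j$.

A *cylinder* with *support* $S$ is a set $\{x\in X\mid x|_S\in C\}$, where $S\subset V$ is finite and nonempty and $C\subset(\mathbb R^n)^S$ is closed. The support need not be minimal. The Fréchet normals to the cylinder are those to $C$, extended by zero.

A *hypergraph* is a finite set of nonempty finite sets, its *edges*. Its *primal graph* joins two vertices iff they lie in a common edge. Fix $r\in\mathbb N$. Throughout, $\mathcal H$ is a class of hypergraphs whose edges have at most $r$ elements. We assume that $\mathcal H$ is closed under isomorphisms, edge deletion and disjoint unions.

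**Definition 2.1** A collection $\mathbf\Omega=\{\Omega_i\}_{i\in I}$, $|I|>1$, of cylinders with supports $S_i$ is *$(\mathcal H,n)$-sparse* iff $\{S_i\mid i\in J\}\in\mathcal H$ for every finite $J\subset I$.

Any number of sets may share a support. Given $\bar x\in\bigcap_{i\in I}\Omega_i$, we use the primal condition
$$\bigcap_{i\in J}(\Omega_i-\omega_i-a_i)\cap(\rho\mathbb B)=\emptyset \tag{1}$$
and the dual condition
$$x_i\in\Omega_i\cap B_\delta(\bar x),\quad x_i^*\in N^F_{\Omega_i}(x_i)\quad(i\in J),\qquad \sum_{i\in J}\|x_i^*\|=1. \tag{2}$$

For $2\le M\le\infty$, let $\mathcal J_M$ consist of the finite sets $J\subset I$ with $1<|J|\le M$. A single normal can always be supplemented by a zero normal to another set. Let $\theta_M$ be the supremum of all $\alpha>0$ for which there is a $\delta>0$ such that (1) fails whenever
$$J\in\mathcal J_M,\quad\rho\in\,]0,\delta[,\quad\omega_i\in\Omega_i\cap B_\delta(\bar x),\quad\|a_i\|<\alpha\rho\quad(i\in J).$$
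Define $\theta$ in the same way with $J=I$. It is the regularity constant of the *whole* collection. Put
$$\eta_M(\delta):=\inf\Big\{\Big\|\sum_{i\in J}x_i^*\Big\|\ \Big|\ J\in\mathcal J_M,\ \text{(2) holds}\Big\},\qquad \eta_M:=\sup_{\delta>0}\eta_M(\delta).$$
Here $\sup\emptyset=0$ and $\inf\emptyset=\infty$. The constants $\theta_\infty$ and $\eta_\infty$ are $\hat\theta[\mathbf\Omega](\bar x)$ and $\hat\eta^F[\mathbf\Omega](\bar x)$ of [1]. The *ratio* of a finite family of vectors $y_j$, not all zero, is $\|\sum_j y_j\|/\sum_j\|y_j\|$.

**Definition 2.2** [1] The collection is *uniformly regular* at $\bar x$ iff $\theta_\infty>0$, and *approximately stationary* otherwise. It is *approximately $\Phi$-stationary* iff for any $\varepsilon>0$ condition (1) holds for some $\rho,\alpha\in\,]0,\varepsilon[$, some $J\in\mathcal J_\infty$ with $|J|<\Phi(\alpha)$, and some $\omega_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and $a_i$ with $\|a_i\|<\alpha\rho$.

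We call $\Phi$ a *universal gauge* for $(\mathcal H,n)$ iff it is finite and nonincreasing on $]0,\infty[$ and every approximately stationary $(\mathcal H,n)$-sparse collection is approximately $\Phi$-stationary.

**Theorem 2.1** [1, Theorem 3.1] *Let $\Omega_i$ $(i\in J$, $1<|J|<\infty)$ be closed subsets of a finite dimensional normed space, containing $\bar x$.*

(i) *If (2) holds and $\|\sum x_i^*\|<\alpha$, then (1) holds with $\omega_i=x_i$ for some arbitrarily small $\rho>0$ and some $a_i$ with $\|a_i\|<\alpha\rho$.*

(ii) *If (1) holds with $\omega_i\in\Omega_i\cap B_{\delta/2}(\bar x)$, $0<\rho<\delta/(2\alpha+2)$ and $\|a_i\|<\alpha\rho$, then (2) can be satisfied with $\|\sum x_i^*\|<\alpha$.*

Although $X$ need not be Asplund, this theorem suffices for cylinders.

**Proposition 2.1** *For any collection of cylinders containing $\bar x$, we have $\theta=\theta_\infty$ and $\theta_M=\eta_M$ $(2\le M\le\infty)$. The collection is approximately $\Phi$-stationary if and only if, for any $\delta>0$, there are $\alpha\in\,]0,\delta[$ and $J\in\mathcal J_\infty$ with $|J|<\Phi(\alpha)$ such that (2) can be satisfied with $\|\sum x_i^*\|<\alpha$.*

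*Proof* In the product topology, $\rho\mathbb B$ is compact and translates of cylinders are closed. Hence (1) for $J=I$ implies (1) for a finite $J$, and $\theta=\theta_\infty$. For finite $J$, restriction to $\bigcup_{i\in J}S_i$ maps balls onto balls and turns (1) and (2) into equivalent finite dimensional conditions. The other assertions follow from Theorem 2.1, which preserves $J$ and $\alpha$. □

For an infinite collection, a passage to the limit must allow the indices and blocks to move.

**Definition 2.3** A finite family $(y_j)_{j\in F}$ of finitely supported $\mathbb R^n$-valued functions on some set is a *limiting configuration* of $\mathbf\Omega$ at $\bar x$ iff for every $\delta>0$ there exist injections $\iota:F\to I$ and $\varphi:\bigcup_j\operatorname{supp}y_j\to V$, points $x_j\in\Omega_{\iota(j)}\cap B_\delta(\bar x)$ and normals $x_j^*\in N^F_{\Omega_{\iota(j)}}(x_j)$ such that
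$$\|x_j^*-\varphi_*y_j\|<\delta\qquad(j\in F).$$
Here $\varphi_*y_j$ is $y_j$ transported by $\varphi$ and extended by zero. These data are called a *$\delta$-realization*. The infimum of the ratios of the nonzero limiting configurations is denoted by $\bar\eta$.

If $I$ and $V$ are finite, limiting configurations are tuples of ordinary limiting normals, up to relabelling. Then $\bar\eta$ is the constant of [1, Remark 3.3].

**Lemma 2.1** *Let $\mathbf\Omega$ be $(\mathcal H,n)$-sparse and $M<\infty$. If $\eta_M$ is finite, it is the least ratio of a nonzero limiting configuration with at most $M$ members. In all cases, $\bar\eta=\inf_{M<\infty}\eta_M\ge\eta_\infty$.*

*Proof* The ratios of $\delta$-realizations tend to the ratio of the configuration as $\delta\downarrow0$. So this ratio is at least $\eta_M$.

Conversely, take families (2) with $|J|\le M$, $\delta\downarrow0$ and ratios tending to $\eta_M$. Each involves at most $rM$ blocks. Number the indices and blocks, and pass to a subsequence along which their numbers are constant and the normals converge. The limit is a limiting configuration with ratio $\eta_M$. □

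## 3 Finite Collections of Sets

A *weighting* of a hypergraph $H$ is a family $u=(u_e)_{e\in H}$ of nonnegative numbers. An *$m$-colouring* assigns a colour $c(v,e)\in\{1,\dots,m\}$ to each pair $v\in e\in H$. Put
$$u(v):=\sum_{e\ni v}u_e,\qquad u[v]:=\sum_{e\ni v}u_e\mathbf 1_{c(v,e)}\in\mathbb R^m.$$
For a positive weighting $w$, the vector $p_v:=w[v]/w(v)$ is its distribution of colours at $v$. Define
$$\Delta_w(u):=\sum_v\|u[v]-u(v)p_v\|.$$

**Definition 3.1** The class $\mathcal H$ has the *sampling property* iff for any $m\in\mathbb N$ and $\varepsilon>0$ there is an $L=L(m,\varepsilon)$ with the following property. For every nonempty $H\in\mathcal H$, positive weighting $w$ and $m$-colouring, some nonzero weighting $u$ supported on at most $L$ edges satisfies $\Delta_w(u)\le\varepsilon\|u\|$.

Thus a few edges, suitably reweighted, nearly reproduce the colour distributions at the vertices they meet. Define vectors $b_e$ by $b_e(v):=\mathbf 1_{c(v,e)}-p_v$ for $v\in e$, and $b_e(v):=0$ otherwise. Then
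$$\sum_e w_eb_e=0,\qquad\Big\|\sum_e u_eb_e\Big\|=\Delta_w(u),\qquad\|b_e\|\le2r. \tag{3}$$

The next lemma shows that samples can be subtracted repeatedly at the cost of only doubling the error.

**Lemma 3.1** *In the setting of Definition 3.1, $w$ is a finite sum of weightings $u_k$, each supported on at most $L$ edges, with $\sum_k\Delta_w(u_k)\le2\varepsilon\|w\|$.*

*Proof* Put $w^0:=w$. If $w^k\ne0$, apply the definition to $w^k$ on its support. Scale the resulting $u_k$ so that $w^{k+1}:=w^k-u_k$ is nonnegative and has smaller support. The process terminates.

Fix $v$. For those $k$ with $w^k(v)>0$, let $p^k:=w^k[v]/w^k(v)$ and $d_k(v):=u_k[v]-u_k(v)p^k$. If $w^{k+1}(v)>0$, then
$$w^{k+1}(v)(p^{k+1}-p^k)=-d_k(v).$$
Since $\sum_{k>j}u_k(v)=w^{j+1}(v)$, telescoping gives
$$\sum_k u_k(v)\|p^k-p^0\|\le\sum_j w^{j+1}(v)\|p^{j+1}-p^j\|\le\sum_j\|d_j(v)\|.$$
Therefore $\sum_k\Delta_w(u_k)\le2\sum_{k,v}\|d_k(v)\|\le2\varepsilon\sum_k\|u_k\|=2\varepsilon\|w\|$. □

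An *$M$-splitting with error $\sigma$* of a finite family $(y_i)_{i\in J}$ is a finite family of functions $t_k:J\to\mathbb R_+$, each nonzero at no more than $M$ indices, such that
$$\sum_kt_k\equiv1,\qquad\sum_k\Big\|\sum_{i\in J}t_k(i)y_i\Big\|\le\Big\|\sum_{i\in J}y_i\Big\|+\sigma. \tag{4}$$
A splitting only multiplies vectors by nonnegative numbers. It therefore respects normal cones to nonconvex sets.

**Theorem 3.1** *The class $\mathcal H$ has the sampling property if and only if for any $n$ and $\varepsilon>0$ there is an $M$ with the following property. Every finite family $(y_i)_{i\in J}$ of $\mathbb R^n$-valued functions with $\operatorname{supp}y_i\subset S_i$ and $\{S_i\mid i\in J\}\in\mathcal H$ has an $M$-splitting with error $\varepsilon\sum\|y_i\|$.*

*Proof* Assume the sampling property. Zero vectors can be split off one by one, so let all $y_i\neq0$. For each edge $e\in\{S_i\mid i\in J\}$, put
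$$w_e:=\sum_{i:\,S_i=e}\|y_i\|,\qquad z_e:=w_e^{-1}\sum_{i:\,S_i=e}y_i,$$
and let $s:=\sum_i y_i=\sum_e w_ez_e$.

Put $\gamma:=\varepsilon/(2r+2)$ and fix a $\gamma$-net $g_1,\dots,g_m$ in the $\ell_1$ unit ball of $\mathbb R^n$. Choose the colours so that $\|z_e(v)-g_{c(v,e)}\|\le\gamma$. The linear map $T:\mathbf 1_j\mapsto g_j$ has norm at most one, and every weighting $u$ satisfies
$$\Big\|\sum_eu_ez_e(v)-Tu[v]\Big\|\le\gamma u(v).$$
Taking $u=w$ gives $\|Tp_v\|\le\|s(v)\|/w(v)+\gamma$. Hence, for every $u$,
$$\Big\|\sum_eu_ez_e(v)\Big\|\le\frac{u(v)}{w(v)}\|s(v)\|+2\gamma u(v)+\|u[v]-u(v)p_v\|.$$
Write $w=\sum u_k$ by Lemma 3.1, with $L=L(m,\gamma)$, and sum over $k$ and $v$. Since $\sum_vw(v)\le r\|w\|$, the functions $t_k(i):=(u_k)_{S_i}/w_{S_i}$ satisfy (4) with $\sigma=(2r+2)\gamma\|w\|=\varepsilon\sum\|y_i\|$.

A function $t_k$ may still have large support, but the corresponding vectors span a space of dimension at most $nrL$. Consider the polytope of nonnegative functions $t$ on $\operatorname{supp}t_k$ satisfying
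$$\sum_i t(i)y_i=\sum_i t_k(i)y_i,\qquad\sum_i t(i)=\sum_i t_k(i).$$
Its vertices have at most $M:=nrL+1$ nonzero entries. Write $t_k$ as a convex combination of vertices, and replace it by the terms of this combination. This preserves (4).

Conversely, split the family $(w_eb_e)$ from (3), and put $u_k:=t_kw$. Then $\sum_k\Delta_w(u_k)\le2r\varepsilon\sum_k\|u_k\|$. So some nonzero $u_k$ satisfies $\Delta_w(u_k)\le2r\varepsilon\|u_k\|$. □

The *treedepth* of the empty graph is zero. That of a disconnected graph is the maximum over its components. That of a nonempty connected graph $G$ is one plus the least treedepth of a graph $G-v$. The induction in the next proof is a real-valued analogue of the treedepth bounds for Graver bases in integer programming [18].

**Theorem 3.2** *Let $J$ be finite, $\operatorname{supp}y_i\subset S_i$, and $\mu(v):=\sum_i\|y_i(v)\|$. Suppose that deleting a vertex set $Z$ from the primal graph of $\{S_i\mid i\in J\}$ leaves treedepth at most $K$. Then $(y_i)$ has an $(n+1)^K$-splitting with error $\sum_{v\in Z}\mu(v)$.*

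*Proof* Put $s:=\sum y_i$. If $v\notin Z$ and $\mu(v)>0$, let
$$z_i(v):=y_i(v)-\frac{\|y_i(v)\|}{\mu(v)}s(v),$$
and let $z_i(v):=0$ otherwise. Call $t:J\to\mathbb R_+$ *balanced* if $\sum t(i)z_i=0$. The constant function $1$ is balanced.

We claim that, for any vectors $z_i$ supported in $S_i\setminus Z$, every balanced function is a sum of balanced functions with supports of size at most $(n+1)^K$. If $K=0$, all $z_i$ vanish and the claim is clear.

Let $K>0$. Each $S_i\setminus Z$ is empty or lies in one component, so we may assume that the graph is connected. Choose a vertex $o$ whose deletion lowers the treedepth. Ignoring the values at $o$, the induction hypothesis gives $t=\sum_lt^l$, where each $t^l$ is balanced off $o$ and has support of size at most $(n+1)^{K-1}$.

The vectors $g_l:=\sum_it^l(i)z_i(o)\in\mathbb R^n$ add up to zero. The extreme rays of the cone $\{\lambda\ge0\mid\sum\lambda_lg_l=0\}$ have at most $n+1$ nonzero entries. Decomposing $(1,\dots,1)$ along these rays proves the claim.

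Apply the claim to write $1=\sum t_k$. For $v\notin Z$ with $\mu(v)>0$, we have
$$\sum_it_k(i)y_i(v)=\frac{\sum_it_k(i)\|y_i(v)\|}{\mu(v)}\,s(v).$$
The norms of these vectors add up to $\|s(v)\|$. A vertex $v\in Z$ contributes at most $\mu(v)$ to the left side of the inequality in (4). □

Let $\mathcal G$ be a class of finite graphs closed under subgraphs and disjoint unions. For $r\ge2$, let $\mathcal H_r(\mathcal G)$ consist of the hypergraphs with edges of size at most $r$ whose primal graphs lie in $\mathcal G$. We recall two notions.

The class $\mathcal G$ is *fractionally treedepth-fragile* [14, 15] iff for each $\varepsilon>0$ there is a $K(\varepsilon)\ge1$ with the following property. From any member with nonnegative vertex weights, one can delete at most an $\varepsilon$ fraction of the weight and leave treedepth at most $K(\varepsilon)$. Classes of bounded treewidth have this property, and planar graphs have it with $K(\varepsilon)=O(\varepsilon^{-3}\log(1/\varepsilon))$ [15]. By [16], the vertices of a $K_t$-minor-free graph can be partitioned into $k$ parts so that deleting any one part leaves treewidth bounded in terms of $t$ and $k$. Hence $K_t$-minor-free graphs are fractionally treedepth-fragile too.

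For a class of bounded degree, Yu's *property A* is equivalent to the same condition with "treedepth" replaced by "size of the components". Elek [13, Theorem 1] proved that it follows from *uniform local amenability*. This means that for each $\varepsilon>0$ there is a $K$ such that every nonempty member has a nonempty vertex set $E$ with $|E|\le K$, at most $\varepsilon|E|$ of whose vertices have neighbours outside $E$.

**Corollary 3.2.1** *Let $\mathcal H=\mathcal H_r(\mathcal G)$, $r\ge2$.*

(i) *If $\mathcal G$ is fractionally treedepth-fragile, in particular if it excludes a minor, then $\mathcal H$ has the sampling property. Theorem 3.1 then holds with $M=(n+1)^{K(\varepsilon)}$.*

(ii) *If $\mathcal G$ has bounded degree, then $\mathcal H$ has the sampling property if and only if $\mathcal G$ has property A.*

(iii) *If $\mathcal G$ is closed under topological minors, then $\mathcal H$ has the sampling property if and only if $\mathcal G$ excludes a minor.*

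*Proof* (i) Apply fragility to the weights $\mu(v)$ and use Theorems 3.2 and 3.1.

(ii) Sufficiency follows from (i). For necessity, let $D$ bound the degrees and let $G\in\mathcal G$ have an edge. Take $w\equiv1$, and give the edges at each vertex distinct colours. Let $u$ be as in Definition 3.1.

Put $F_t:=\{e\mid u_e>t\}$, and let $\beta(t)$ count the vertices meeting both $F_t$ and its complement. Then
$$\int_0^\infty\beta(t)\,dt=\sum_v\big(\max_{e\ni v}u_e-\min_{e\ni v}u_e\big)\le\Delta_w(u)\le\varepsilon\int_0^\infty|F_t|\,dt.$$
Some nonempty $F_t$ therefore has $\beta(t)\le\varepsilon|F_t|$. Its vertex set $E$ has at most $2L$ elements, and at most $\varepsilon D|E|$ of them have neighbours outside $E$. Thus $\mathcal G$ is uniformly locally amenable.

(iii) Sufficiency follows from (i). Suppose no minor is excluded. Every graph of maximum degree three is then a minor, and hence a topological minor, of a member of $\mathcal G$. So $\mathcal G$ contains all such graphs. They include arbitrarily large cubic expanders, and (ii) applied to this subclass shows that the sampling property fails. □

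## 4 Infinite Collections of Sets

### 4.1 Finite Subsystems

**Theorem 4.1** *The following conditions are equivalent.*

(i) *The class $\mathcal H$ has the sampling property.*

(ii) *For any $n$ and $\varepsilon>0$ there is an $M<\infty$ such that $\theta\le\theta_M\le\theta+\varepsilon$ for every $(\mathcal H,n)$-sparse collection at every common point.*

(iii) *For any $n$ there is a universal gauge for $(\mathcal H,n)$.*

(iv) *For any $n$, every $(\mathcal H,n)$-sparse collection satisfies $\theta=\bar\eta$ at every common point.*

(v) *For any $n$, two $(\mathcal H,n)$-sparse collections with the same limiting configurations at given points are either both uniformly regular or both approximately stationary there.*

(vi) *For any $n$ and $\varepsilon>0$ there is an $M<\infty$ with the following property. If an $(\mathcal H,n)$-sparse collection consists of convex sets, and any $M$ or fewer of them have a common point in $\mathbb B$, then some point of $\mathbb B$ is within distance $\varepsilon$ of all of them.*

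*In (ii) and (vi), any $M\ge2$ supplied by Theorem 3.1 is admissible.*

*Proof* (i)⇒(ii). Split a family (2) by Theorem 3.1. The masses $\sum_it_k(i)\|x_i^*\|$ add up to one. By (4), one of the families $(t_k(i)x_i^*)_i$ is nonzero and has ratio at most $\|\sum x_i^*\|+\varepsilon$. It consists of normals at the same points, at most $M$ of them nonzero. Hence $\eta_M(\delta)\le\eta_\infty(\delta)+\varepsilon$ for every $\delta$. Now apply Proposition 2.1.

(ii)⇒(iii). Let $M(\varepsilon)$ be the least admissible number, and put $\Phi(\alpha):=M(\alpha/2)+1$. If $\theta=0$, then $\eta_{M(\alpha/2)}\le\alpha/2$ for every $\alpha$. Proposition 2.1 shows that $\Phi$ is universal.

(ii)⇒(iv) follows from Lemma 2.1 and Proposition 2.1. The implication (iv)⇒(v) is immediate.

(i)⇒(vi). By compactness in the product topology, we may assume that $I$ and $V$ are finite. If the conclusion fails, the set $\{(x,\dots,x)\mid x\in\mathbb B\}$ is at distance greater than $\varepsilon$ from $\prod\Omega_i$ in the maximum norm. Convex separation gives $y_i$ with $\sum\|y_i\|=1$ and
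$$\Big\|\sum_i y_i\Big\|+\sum_i\sigma_i<-\varepsilon,\qquad\sigma_i:=\sup_{x\in\Omega_i}\langle y_i,x\rangle.$$
As $\sigma_i$ is finite, $y_i$ is supported in $S_i$. By (4), some function $t$ of an $M$-splitting satisfies $\|\sum t(i)y_i\|+\sum t(i)\sigma_i<0$. But a common point $z\in\mathbb B$ of the sets with $t(i)>0$ gives
$$\sum_i t(i)\sigma_i\ge\Big\langle\sum_i t(i)y_i,z\Big\rangle\ge-\Big\|\sum_i t(i)y_i\Big\|,$$
a contradiction.

Suppose now that (i) fails. We disprove (vi), (iii) and (v). There exist $m$ and $\gamma\in\,]0,1[$ such that, for every $L\ge1$, some nonempty $H\in\mathcal H$ carries a positive weighting $w$ and vectors (3) satisfying
$$\Big\|\sum_eu_eb_e\Big\|\ge\gamma\|u\|\quad\text{whenever }u\ge0\text{ and }|\operatorname{supp}u|\le L. \tag{5}$$
In particular, $\|b_e\|\ge\gamma$.

*Failure of (vi).* By (5) and the minimax theorem, any $L$ of the half-spaces $\{x\mid\langle b_e,x\rangle\le-\gamma\}$ meet in $\mathbb B$. By (3), every $x$ satisfies $\langle b_e,x\rangle\ge0$ for some $e$. Its distance from that half-space is at least $\gamma/(2r)$.

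*Failure of (iii).* Put $n:=m+1$ and $R:=2r+1$, and let $\Phi$ be finite and nonincreasing. For $k\ge2$, take disjoint hypergraphs $H_k$ satisfying (5) with $L=L_k\ge\Phi(1/(kR))$. A further lower bound on $L_k$ is imposed below.

Place $b_e$ in the first $m$ coordinates of the blocks. Let $\zeta_e$ have last coordinate $1/|e|$ at each $v\in e$, and vanish otherwise. For $e\in H_k$ put
$$\Omega_e:=\{x\mid\langle b_e+\zeta_e,x\rangle\le0,\ \ \langle b_e+\zeta_e/k,x\rangle\le1/k\},$$
and let $\bar x:=0$. Every normal to $\Omega_e$ has the form
$$u_e(b_e+t_e\zeta_e),\qquad u_e\ge0,\quad t_e\in[1/k,1]. \tag{6}$$
Its norm lies between $\gamma u_e$ and $Ru_e$. Moreover,
$$\Big\|\sum_e u_e(b_e+t_e\zeta_e)\Big\|=\Big\|\sum_e u_eb_e\Big\|+\sum_e u_et_e. \tag{7}$$

At points of norm less than $1/(kR)$, the second constraint is inactive, so only multiples of $b_e+\zeta_e$ occur. On the other hand, there is a point $x^e$ with
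$$\langle b_e,x^e\rangle=-\langle\zeta_e,x^e\rangle=\frac1{k-1},\qquad\|x^e\|\le\frac1{\gamma(k-1)}.$$
Both constraints are active at $x^e$, and all vectors (6) are normals there. Taking $u=w$ and $t_e=1/k$ on $H_k$ gives a ratio at most $1/(\gamma k)$. Thus $\mathbf\Omega:=\{\Omega_e\}$ is approximately stationary.

Suppose fewer than $\Phi(\alpha)$ normals have ratio less than $\alpha$. As the $H_k$ are disjoint, the normals belonging to some one $H_k$ also have ratio less than $\alpha$. By (7), $\alpha>1/(kR)$, so their number is less than $L_k$. Then (5) and (7) give $\alpha>\gamma/R$. Hence $\mathbf\Omega$ is not approximately $\Phi$-stationary.

*Failure of (v).* We remove the second constraint from most of the sets, without changing the limiting configurations.

For each $k$, fix a finite partition of the ball of radius $2r$ in $(\mathbb R^m)^{rk}$ into cells of diameter at most $1/k$. For each tuple of at most $k$ distinct edges of $H_k$, number its vertices from $1$ onwards. The *type* of the tuple records its edges as subsets of $\{1,\dots,rk\}$, together with the cells containing the vectors $b_e$. The number of types is bounded by a number $T_k$ depending only on $k,m,r$. We require $L_k\ge kT_k$.

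Choose one representative of each type that occurs, and let $E_k\subset H_k$ consist of the edges of these representatives. Then $|E_k|\le L_k$. Put $\Omega'_e:=\Omega_e$ for $e\in E_k$, and $\Omega'_e:=\{x\mid\langle b_e+\zeta_e,x\rangle\le0\}$ for $e\in H_k\setminus E_k$.

Consider normals (6) to the sets $\Omega_e'$, $e\in H_k$. Let $u'$ and $u''$ be the restrictions of $u$ to $E_k$ and to its complement, where $t_e=1$. By (5) and (7), the norm $A$ of their sum satisfies
$$A\ge\|u''\|,\qquad A\ge\gamma\|u'\|-(2r-1)\|u''\|.$$
Thus $RA\ge\gamma\|u\|$. Summing over $k$, every ratio is at least $\gamma/R^2$. So $\mathbf\Omega':=\{\Omega'_e\}$ is uniformly regular.

A normal to $\Omega_e'$ is normal to $\Omega_e$ at the same point or at $0$. Hence every limiting configuration of $\mathbf\Omega'$ is one of $\mathbf\Omega$.

Conversely, let $(y_j)_{j\in F}$ be a limiting configuration of $\mathbf\Omega$, and let $\delta>0$. Choose $k_0>|F|+1$ such that
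$$\frac1{\gamma(k_0-1)}<\delta,\qquad\frac{\max_j\|y_j\|+1}{\gamma k_0}<\frac\delta2.$$
Take a $\delta'$-realization, where $\delta'$ is smaller than $\delta/2$, $1/(k_0R)$ and all nonzero numbers $\|y_j(v)\|$. The support of each $y_j$ is then mapped into the corresponding edge.

The normals belonging to $H_k$ with $k<k_0$ are normal to the sets $\Omega'_e$ at $0$. Keep them. For each $k\ge k_0$, replace the tuple of edges used in $H_k$ by the representative of its type. Transport the vertices by their numberings, and keep the coefficients in (6). The new vectors are normals to sets $\Omega_e'$ at the points $x^e\in B_\delta(0)$. Each differs from the transported old normal by at most $(\|y_j\|+1)/(\gamma k)<\delta/2$. This is a $\delta$-realization in $\mathbf\Omega'$.

The two collections therefore have the same limiting configurations, and (v) fails. □

For example, suppose the primal graph is planar, with arbitrary degrees. Then subcollections of size $(n+1)^{O(\varepsilon^{-3}\log(1/\varepsilon))}$ determine the regularity constant of the whole collection up to $\varepsilon$.

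### 4.2 Finite Subsystems with Growth Condition

There is a gap in the possible growth of universal gauges.

**Theorem 4.2** *The following conditions are equivalent.*

(i) *The primal graphs of the members of $\mathcal H$ have bounded treedepth.*

(ii) *For any $n$ there is an $M<\infty$ such that $\theta=\theta_M$ for all $(\mathcal H,n)$-sparse collections.*

(iii) *For any $n$ there is a universal gauge for $(\mathcal H,n)$ with $\alpha\Phi(\alpha)\to0$ as $\alpha\downarrow0$.*

(iv) *For any $n$, every approximately stationary $(\mathcal H,n)$-sparse collection has a nonzero limiting configuration with zero sum.*

*Proof* Under (i), Theorem 3.2 with $Z=\emptyset$ gives splittings with error zero. The proof of Theorem 4.1 then gives (ii). Condition (ii) implies (iii) with a constant gauge, and implies (iv) by Lemma 2.1.

If (i) fails, the primal graphs contain arbitrarily long paths, because the height of a depth-first search forest bounds the treedepth. In disjoint members of $\mathcal H$, take paths $v_0,\dots,v_L$ of all lengths $L$. For $n=1$, consider the half-spaces $\{x\mid x(v_j)\le x(v_{j-1})\}$ at $\bar x=0$. As the support of each, take any edge containing both vertices.

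Equal multipliers along a path give ratio $1/L$, so the collection is approximately stationary. For multipliers $u\ge0$ supported on $J$, the sum of the normals has norm at least $2\max_j u_j$, while their norms add up to $2\|u\|$. The ratio is thus at least $1/|J|$. This contradicts both (iii) and (iv). □

**Example 4.3** For forests with arbitrary degrees, delete the lightest residue class of levels modulo $\lceil1/\varepsilon\rceil$. This shows that $M=(n+1)^{\lceil1/\varepsilon\rceil}$ is admissible in Theorem 4.1 (ii). Exponential growth cannot be avoided, even for $n=2$.

Take disjoint complete binary trees of all heights. If $c$ is the $j$th child of $p$, define $b_c(p):=\mathbf 1_j$ and $b_c(c):=-(\frac12,\frac12)$, with $b_c=0$ elsewhere. Let $\Omega_c:=\{x\mid\langle b_c,x\rangle\le0\}$. On a tree of height $L$, the multipliers $u_c=2^{-\operatorname{depth}(c)}$ give ratio $1/L$. So the collection is approximately stationary at $0$.

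Given a finite $J$, let $s(c)$ count the elements of $J$ in the subtree rooted at $c$. Put $x(p)_j:=\log_2(1+s(c))$, where $c$ is the $j$th child of $p$, and let $x$ vanish at the leaves. For $c\in J$, let $s_1,s_2$ be the values of $s$ at its children, taken to be zero if $c$ is a leaf. Then
$$\langle b_c,x\rangle=\log_2\frac{2+s_1+s_2}{\sqrt{(1+s_1)(1+s_2)}}\ge1.$$
Since $\|x\|\le\log_2(1+|J|)$ and $\|b_c\|=2$, a ratio less than $\alpha$ requires $|J|>2^{1/(2\alpha)}-1$.

### 4.3 Exact Extremal Principle

By Theorem 4.2, exact cancellation generally needs infinitely many normals.

**Definition 4.1** An *exact separation* of $\mathbf\Omega$ at $\bar x$ is a nonempty, at most countable family $(y_j)$ of nonzero finitely supported functions on a set $W$ such that:

(a) every finite subfamily is a limiting configuration;

(b) the supports form a connected system of sets, and each $v\in W$ lies in finitely many of them;

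(c) $\sum_jy_j(v)=0$ for all $v\in W$.

It is a *Følner* separation iff it has finite subfamilies with arbitrarily small ratios.

The last requirement is essential. The hyperplanes $x(k+1)=2x(k)$, $k\in\mathbb Z$, form a uniformly regular collection, since all ratios are at least $1/3$. Yet they have the exact separation $y_k=2^{-k}(\mathbf 1_{k+1}-2\cdot\mathbf 1_k)$.

**Theorem 4.4** *Let $\mathcal H$ have the sampling property. Let $\mathbf\Omega$ be $(\mathcal H,n)$-sparse, and suppose each block lies in $S_i$ for at most $D<\infty$ indices $i$. Then $\mathbf\Omega$ is approximately stationary at $\bar x$ if and only if it has a Følner exact separation at $\bar x$.*

*If $\mathcal H$ has bounded degree and lacks the sampling property, this equivalence fails for some $n$, $D$ and some such collection.*

*Proof* A Følner separation gives $\bar\eta=0$, and hence $\theta=\eta_\infty=0$. For the last assertion, use the collection $\mathbf\Omega$ from the proof of Theorem 4.1. It is approximately stationary and satisfies $\bar\eta\ge\gamma/R^2$.

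It remains to construct a separation. We look at almost cancelling normals from a root chosen according to their norms. This is a weighted form of the local limits of Benjamini and Schramm [19].

In the first two steps, fix a family (2), discard its zero members, and write
$$y_i:=x_i^*,\quad\mu_i:=\|y_i\|,\quad\mu_F:=\sum_{i\in F}\mu_i,\quad\mu(v):=\sum_i\|y_i(v)\|,\quad s:=\sum_iy_i.$$

*Step 1. Most indices lie in small connected families with small ratio.* For $l\ge1$, put
$$\varepsilon_l:=4^{-l}/12,\qquad\tau_l:=\frac{\varepsilon_l}{2(r+D)},\qquad M_l:=D\,L(D,\varepsilon_l/2).$$
Call a pair $(i,v)$ with $v\in S_i$ *$l$-strong* if $\|y_i(v)\|\ge\tau_l\max\{\mu_i,\mu(v)\}$, and *weak* otherwise. The sum of $\|y_i(v)\|$ over the weak pairs is at most $\tau_l(r+D)=\varepsilon_l/2$.

Two indices are *$l$-linked* if they form $l$-strong pairs with a common block. A set $F\subset J$ is *$l$-good* if it is connected by $l$-links, $|F|\le M_l$, and $(y_i)_{i\in F}$ has ratio at most $2^{-l}$. We claim that, if $\|s\|\le\varepsilon_l$, then
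$$\text{the indices lying in no }l\text{-good set have total mass at most }2^{-l-2}. \tag{8}$$

Put $w_e:=\sum_{i:\,S_i=e}\mu_i$, and give the edges at each block distinct colours. By Lemma 3.1, $w=\sum u_k$ with $\sum\Delta_w(u_k)\le\varepsilon_l$. Put
$$h_k(e):=(u_k)_e/w_e,\qquad h_k(v):=u_k(v)/w(v),\qquad F_{k,t}:=\{i\mid h_k(S_i)>t\}\quad(0<t<1).$$
Then $|F_{k,t}|\le M_l$. Equip the pairs $(k,t)$ with the product of counting and Lebesgue measure. Each index lies in $F_{k,t}$ on a set of measure one.

Compare $\sum_{i\in F_{k,t}}y_i(v)$ with $s(v)$ when $t<h_k(v)$, and with zero otherwise. This gives
$$\int_0^1\Big\|\sum_{i\in F_{k,t}}y_i(v)\Big\|\,dt\le h_k(v)\|s(v)\|+\sum_{e\ni v}w_e|h_k(e)-h_k(v)|.$$
The last sum equals $\|u_k[v]-u_k(v)p_v\|$. Summing over $k$ and $v$, we find that the integral of $\|\sum_{i\in F_{k,t}}y_i\|$ is at most $2\varepsilon_l$.

Split each $F_{k,t}$ into its components with respect to $l$-links. At any block, at most one component has strong pairs. So the norms of the sums over the components add up to at most $\|\sum_{i\in F_{k,t}}y_i\|$ plus twice the mass of the weak pairs of $F_{k,t}$. The integral of this quantity is at most $3\varepsilon_l$.

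The components with ratio greater than $2^{-l}$ therefore have integrated mass at most $3\cdot2^l\varepsilon_l=2^{-l-2}$. All other components are $l$-good. This proves (8).

*Step 2. Choice of a root.* Call two indices adjacent if their sets $S_i$ meet. The ball $U_l(i)$ of radius $l$ has at most $(rD)^l$ elements. Therefore
$$\sum_i\mu_{U_l(i)}\le(rD)^l,\qquad\sum_i\sum_{j\in U_l(i)}\sum_{v\in S_j}\|s(v)\|\le(rD)^lD\|s\|.$$
Put $c_l:=2^{l+2}(rD)^l$. Each of the inequalities
$$\mu_{U_l(i)}\le c_l\mu_i,\qquad\sum_{j\in U_l(i)}\sum_{v\in S_j}\|s(v)\|\le c_lD\|s\|\mu_i \tag{9}$$
fails on a set of indices of mass at most $2^{-l-2}$. Since $3\sum_{l\ge1}2^{-l-2}<1$, there is an index $o$ which satisfies (9) for every $l$ and lies in an $l$-good set whenever $\varepsilon_l\ge\|s\|$.

*Step 3. Passage to the limit.* Take a sequence of families (2) with $\delta\to0$ and $\|s\|\to0$. Choose a root $o$ in each, and divide the normals by $\mu_o$. Number the indices connected to the root in order of their distance from it, and number their blocks in order of appearance.

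For each $l$, the numbered incidence structure of $U_l(o)$ has finitely many possible forms. The same holds for an $l$-good set containing $o$, together with its strong pairs, since this set lies in $U_{M_l}(o)$. By (9), the rescaled normals on $U_l(o)$ are bounded. A diagonal subsequence makes all these finite data eventually constant and all these normals convergent.

Denote the limit family by $(\bar y_j)$. Its finite subfamilies are limiting configurations, each block lies in at most $D$ supports, and $\|\bar y_o\|=1$. All indices meeting a block of $U_l(o)$ lie in $U_{l+1}(o)$. Hence the second inequality in (9) gives $\sum_j\bar y_j(v)=0$ at every block. For each $l$, the limit contains a finite set $F_l\ni o$ with ratio at most $2^{-l}$.

If $i$ and $j$ are $l$-linked through $v$, then
$$\mu_j\ge\|y_j(v)\|\ge\tau_l\mu(v)\ge\tau_l\|y_i(v)\|\ge\tau_l^2\mu_i.$$
Thus all strong entries in $F_l$ remain bounded away from zero after rescaling. Consequently, $F_l$ lies in the component of the root determined by the actual supports of the nonzero vectors $\bar y_j$. This component is a Følner exact separation. □

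The separation need not be bounded. In Example 4.3, every member of an exact separation is a positive multiple of a copy of some $b_c$. Its positive entry can be cancelled only by the member for the parent edge, whose multiplier must be twice as large. Hence every exact separation of that collection is unbounded.

**Example 4.5** The bound $D$ cannot be dropped, even for planar patterns. For each $k$, take new scalar blocks $o,1,\dots,2k+1$. Consider the half-spaces through $0$ with outer normals
$$\sigma_j\mathbf 1_o+\mathbf 1_j-\mathbf 1_{j+1}\qquad(1\le j\le2k),$$
where $\sigma_j=1$ for $j\le k$ and $\sigma_j=-1$ otherwise. These normals have ratio $1/(3k)$, so the collection is approximately stationary.

Suppose an exact separation exists. Fix a member, and take a sufficiently accurate realization of the finitely many members within two steps of it. Let the fixed member have index $j$. Cancellation at block $j+1$ forces a member with index $j+1$, which meets the fixed member at $o$. Repeating the argument, we reach block $2k+1$, where cancellation is impossible.

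## 5 Normals to Infinite Intersections

The intersection rules of [1, Section 5] apply to elements which are already approximately normal to finite intersections. For finitely supported normals to sparse intersections this hypothesis is unnecessary, and the number of sets can be bounded in advance.

**Theorem 5.1** *Let $\mathcal H$ have the sampling property. For any $n,q\in\mathbb N$ and $\varepsilon>0$ there is an $M$ with the following property. Let $\mathbf\Omega$ be $(\mathcal H,n)$-sparse and $\bar x\in\Omega:=\bigcap_{i\in I}\Omega_i$. Let $x^*\in N^F_\Omega(\bar x)$ have norm one and be supported on at most $q$ blocks. Then for any $\delta>0$ there exist $J\subset I$ with $|J|\le M$, points $x_i\in\Omega_i\cap B_\delta(\bar x)$, normals $x_i^*\in N^F_{\Omega_i}(x_i)$ $(i\in J)$ and $\lambda\ge0$ such that*
$$\lambda+\sum_{i\in J}\|x_i^*\|=1,\qquad\Big\|\lambda x^*-\sum_{i\in J}x_i^*\Big\|<\varepsilon. \tag{10}$$

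*Proof* Add the cylinder $\Omega_0:=\{x\mid\langle x^*,x-\bar x\rangle\ge0\}$ to the collection. Given $\alpha>0$, for all small $\rho$ we have $\langle x^*,z\rangle<\alpha\rho/2$ on $(\Omega-\bar x)\cap\rho\mathbb B$. Choose $a_0$ with $\|a_0\|=-\langle x^*,a_0\rangle=\alpha\rho/2$. Put $a_i:=0$ for $i\in I$, and take all $\omega_i$ equal to $\bar x$. Then (1) holds for the whole enlarged collection, so its constant $\theta$ is zero.

By Proposition 2.1, (10) holds with $\varepsilon/2$ in place of $\varepsilon$ for some finite $J$. It remains to reduce the size of $J$.

Let $Q:=\operatorname{supp}x^*$, and obtain $y_i$ from $x_i^*$ by setting its values on $Q$ to zero. By Theorem 3.1, $(y_i)$ has an $M'$-splitting $(t_k)$ with error $\varepsilon/2$, where $M'$ depends only on $\mathcal H,n,\varepsilon$. Consider the vectors
$$g_k:=\Big(\sum_it_k(i)x_i^*|_Q,\ \ \sum_it_k(i)\|x_i^*\|,\ \ \Big\|\sum_it_k(i)y_i\Big\|\Big)\in\mathbb R^{n|Q|+2}.$$
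By Carathéodory's theorem for cones, $\sum g_k=\sum\sigma_kg_k$, where $\sigma_k\ge0$ and at most $nq+2$ coefficients are nonzero.

Replace $x_i^*$ by $\big(\sum_k\sigma_kt_k(i)\big)x_i^*$. This preserves the sum of the norms and the restriction of the sum to $Q$. Off $Q$, the new sum has norm at most $\|\sum y_i\|+\varepsilon/2$. Thus (10) holds with at most $M:=(nq+2)M'$ nonzero normals. □

**Corollary 5.1.1** *In Theorem 5.1, suppose also that $\theta>\alpha$ for some $\alpha\in\,]0,1]$. Then (10) can be replaced by*
$$\Big\|x^*-\sum_{i\in J}x_i^*\Big\|<\varepsilon,$$
*with $M$ depending only on $\mathcal H,n,q,\varepsilon,\alpha$.*

*Proof* Decrease $\delta$ so that $\eta_\infty(\delta)>\alpha$. Apply Theorem 5.1 with tolerance $\varepsilon':=\alpha\min\{\varepsilon,1\}/4$. Then
$$\alpha(1-\lambda)\le\Big\|\sum_{i\in J} x_i^*\Big\|<\lambda+\varepsilon',$$
so $\lambda>\alpha/4$. Divide by $\lambda$. □

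At a local minimum of a differentiable function over $\Omega$, the negative gradient is a Fréchet normal to $\Omega$. If the function depends on at most $q$ blocks, the last two results give approximate Fritz John and Karush–Kuhn–Tucker conditions. The number of constraints involved does not depend on the size of the problem.

## 6 Concluding Remarks

For classes of sparse patterns, one combinatorial property governs both the existence of a universal gauge and the possibility of describing uniform regularity by limiting normals. When each block enters boundedly many sets, it also yields an exact extremal principle.

We have identified the sampling property with known graph properties for classes of bounded degree and for classes closed under topological minors. For general classes, fractional treedepth-fragility is sufficient. We have not determined whether it is also necessary.

## References

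1. Kruger, A.Y., López, M.A.: Stationarity and regularity of infinite collections of sets. J. Optim. Theory Appl. **154**, 339–369 (2012)
2. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation. I: Basic Theory. Springer, Berlin (2006)
3. Kruger, A.Y.: About stationarity and regularity in variational analysis. Taiwanese J. Math. **13**, 1737–1785 (2009)
4. Mordukhovich, B.S., Phan, H.M.: Rated extremal principles for finite and infinite systems. Optimization **60**, 893–923 (2011)
5. Mordukhovich, B.S., Nghia, T.T.A.: Subdifferentials of nonconvex supremum functions and their applications to semi-infinite and infinite programs with Lipschitzian data. SIAM J. Optim. **23**, 406–431 (2013)
6. Pérez-Aros, P.: Subdifferential formulae for the supremum of an arbitrary family of functions. SIAM J. Optim. **29**, 1714–1743 (2019)
7. Adiprasito, K., Bárány, I., Mustafa, N.H., Terpai, T.: Theorems of Carathéodory, Helly, and Tverberg without dimension. Discrete Comput. Geom. **64**, 233–258 (2020)
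8. Ivanov, G.: On Banach spaces with the Helly approximation property. arXiv:2603.22743 (2026)
9. Shin, S., Anitescu, M., Zavala, V.M.: Exponential decay of sensitivity in graph-structured nonlinear programs. SIAM J. Optim. **32**, 1156–1183 (2022)
10. Lindner, M., Seidel, M.: An affirmative answer to a core issue on limit operators. J. Funct. Anal. **267**, 901–917 (2014)
11. Špakula, J., Willett, R.: A metric approach to limit operators. Trans. Amer. Math. Soc. **369**, 263–308 (2017)
12. Brodzki, J., Niblo, G.A., Špakula, J., Willett, R., Wright, N.: Uniform local amenability. J. Noncommut. Geom. **7**, 583–603 (2013)
13. Elek, G.: Uniform local amenability implies Property A. Proc. Amer. Math. Soc. **149**, 2573–2577 (2021)
14. Dvořák, Z.: Sublinear separators, fragility and subexponential expansion. European J. Combin. **52**, 103–119 (2016)
15. Dvořák, Z., Sereni, J.-S.: On fractional fragility rates of graph classes. Electron. J. Combin. **27**(4), P4.9 (2020)
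16. DeVos, M., Ding, G., Oporowski, B., Sanders, D.P., Reed, B., Seymour, P., Vertigan, D.: Excluding any graph as a minor allows a low tree-width 2-coloring. J. Combin. Theory Ser. B **91**, 25–41 (2004)
17. Romero, M., Wrochna, M., Živný, S.: Treewidth-pliability and PTAS for Max-CSPs. arXiv:1911.03204 (2019)
18. Eisenbrand, F., Hunkenschröder, C., Klein, K.-M., Koutecký, M., Levin, A., Onn, S.: An algorithmic theory of integer programming. arXiv:1904.01361 (2019)
19. Benjamini, I., Schramm, O.: Recurrence of distributional limits of finite planar graphs. Electron. J. Probab. **6**, no. 23 (2001)
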